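# Nearly equal abundances can stabilize polynomially large communities in a Gaussian species pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population abundances are thought to have no effect on whether a large random ecosystem is stable. We ask whether they affect the size of the largest stable community contained in a random species pool. The pool has $S$ species, and its interaction matrix is a fixed self-regulation term plus independent standard Gaussian entries. Growth rates are free, and the ratio between any two abundances is bounded. If the abundances are assigned independently of the interactions, the largest locally stable community has order $\log S$ species, with high probability. If they may be adjusted to the interactions, its size lies between constant multiples of $S^{1/3}$ and $S^{4/5}(\log S)^{1/5}$. The lower bound is attained with abundances that all tend to the same value, and with a community matrix whose eigenvalues are exactly those of non-interacting species. This stability is fragile: for a community of $k$ species obtained in this way, the stabilizing abundances occupy a fraction at most $e^{-ck^2}$ of the available volume.

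## I. Introduction

How many randomly interacting species can share a stable equilibrium? May [1] found that a typical community with self-regulation $d$ and interactions of standard deviation $\sigma$ becomes unstable once it has more than about $(d/\sigma)^2$ species. His argument takes the linearized dynamics as given. In a population model, the linearization also depends on how abundant the species are. For the Lotka–Volterra equations

$$\dot x_i=x_i\Big(r_i+\sum_jA_{ij}x_j\Big),\tag{1}$$

the community matrix at a positive equilibrium $x$ is

$$M=XA,\qquad X=\operatorname{diag}(x).\tag{2}$$

We call a matrix *stable* when all its eigenvalues have negative real part.

Gibbs, Grilli, Rogers and Allesina [2] used the cavity method to find the spectrum of $XA$ when the abundances are independent of the interspecific interactions. From this and from simulations, they concluded that in a large system $M$ is stable exactly when $A$ is. Stone [3] reached a similar conclusion, and general formulas for such spectra appear in [4].

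Communities, however, are drawn from larger pools, and we observe the ones that persist. This suggests an extremal version of the question in [2]. *How large is the largest stable community that a random pool contains, and does the answer depend on the abundances?*

Work on community assembly usually fixes the growth rates and studies the resulting equilibria [5,6]. In a limit of strong competition, these correspond to cliques of a random graph [7]. The freedom to choose $X$ has been studied separately. Fisher and Fuller [8] and Ballantine [9] showed that a stabilizing $X$ exists if the leading principal minors of $-A$ are positive, but their construction places the abundances on widely separated scales. Friedland [10] showed that a generic matrix can be given any spectrum by a *complex* diagonal factor. Duthie [11] found numerically that a search over positive $X$ can stabilize small random systems, and Montanari, Zanin and Motter [12] related the benefits of heterogeneous parameters to non-Hermiticity. These works do not determine how diversity scales when abundances must be positive and comparable, and we know of no earlier result that does.

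Here we study this question for uncorrelated, centered Gaussian interactions. At fixed $d/\sigma$, selecting the species gives communities of logarithmic size for any bounded-ratio abundances assigned in advance. Allowing a vanishingly small adjustment of the abundances raises this size to a power of $S$. We also show that the exponent stays below one. We do not determine its exact value.

## II. Constructing communities from a random pool

We measure interactions in units of $\sigma$ and take

$$A=G-dI,\tag{3}$$

where $G$ is an $S\times S$ matrix of independent standard Gaussian entries, including on the diagonal. The self-regulation $d>0$ may depend on $S$. In the notation of [2], this is the case $\mu=\rho=0$ and $\sigma_d=\sigma$. An event holds *with high probability* if its probability tends to one as $S\to\infty$. If $d\ge2\sqrt{\log S}$, every diagonal entry of $A$ is negative with high probability.

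A *community* is a subset $U$ of the pool, with interaction matrix $A_U=(A_{ij})_{i,j\in U}$. As in [2], choosing a feasible equilibrium amounts to choosing growth rates: a positive vector $x\in\mathbb R^U$ is an equilibrium when $r_U=-A_Ux$. A species $j\notin U$ cannot invade if $r_j<-\sum_{i\in U}A_{ji}x_i$. With these growth rates, the equilibrium of the full system (1) is linearly stable exactly when $XA_U$ is stable. We then say that $x$ *stabilizes* $U$.

A common factor in the abundances does not affect stability. Abundances with ratio at most $\kappa$ can therefore be normalized to lie in $[1,\kappa]$. We write

$$D=d^2+\log S .$$

The first term is May's bound. The second accounts for the freedom to select species.

## III. Abundances assigned in advance do not change the order of the maximal diversity

The first result extends the message of [2], up to constant factors, to selected communities.

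**Theorem 1.** *Fix $\kappa>1$ and let $0<d\le\sqrt S$. There are constants $c,C>0$, depending only on $\kappa$, with the following properties.*

*(a) Let $x\in[1,\kappa]^S$ be independent of $A$. With high probability, the largest community $U$ stabilized by $(x_i)_{i\in U}$ satisfies $cD\le|U|\le CD$.*

*(b) With high probability, for every community $U$ of size $k\ge CD$, the vectors that stabilize $U$ occupy a fraction at most $e^{-ck^2}$ of the cube $[1,\kappa]^U$.*

For given abundances, stability far beyond May's bound has probability at most $e^{-ck^2}$. The pool offers fewer than $S^k$ communities of size $k$, which is too few once $k\gg\log S$. The proof is in Appendix E.

Taking equal abundances shows that the largest stable principal submatrix of $A$ has size of order $D$.

## IV. Adjusted abundances make polynomially large communities stable

Part (b) of Theorem 1 says that the set of stabilizing abundances is very small. Our main result shows that, for some much larger communities, it is not empty.

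**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Suppose that $k=k(S)\to\infty$, that $1/k\le d\le\sqrt k$, and that*

$$C_0k^3\le Sd .$$

*Then, with high probability, there are a community $U$ of $k$ species and abundances satisfying $|x_i-1|\le2/\sqrt k$ such that*

$$\det(zI-XA_U)=(z+d)^k.\tag{4}$$

For fixed $d$, the theorem gives a stable community of order $S^{1/3}$ species whose abundances differ by $O(S^{-1/6})$. By Theorem 1, its interaction matrix is unstable, as is that of every other community of the same size. Yet all eigenvalues of its community matrix equal $-d$, as they would for $G=0$ and unit abundances.

The gain persists for weaker interactions. If $1\le d\le S^{1/5-\varepsilon}$ for a fixed $\varepsilon>0$, we may take $k$ of order $(Sd)^{1/3}$, which exceeds $D$ by a power of $S$.

The proof builds a community with the desired property and then shows that the pool contains one. Equation (4) says that $XA_U+dI$ is nilpotent. We therefore draw a random nilpotent matrix $N$ and a random diagonal matrix $Y$ close to the identity, and set

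$$B=dI+Y(N-dI).\tag{5}$$

If $G_U=B$, then $X=Y^{-1}$ satisfies (4). The argument has three steps.

1. We choose the law of $N$ so that, on an event of probability bounded below, the density of $B$ is at most $(Ck^2/d)^k$ times the Gaussian density. Freeing the $k$ abundances thus reduces the cost of stability from $e^{ck^2}$ to $e^{O(k\log k)}$.
2. We bound the densities of all principal submatrices of $B$. This rules out any small part of $B$ being too rare to occur in the pool.
3. We divide the pool into $k$ groups of order $k^2/d$ species each. A second-moment argument shows that some choice of one species per group succeeds.

Appendices B–D give the details. The last step follows the method used for cliques in random graphs [13], with a truncated likelihood ratio as in submatrix detection [14]. The second step uses the classical fact that the characteristic polynomial depends affinely on a single row [15]. Leinster's bijective count of nilpotent operators over finite fields [16] is an analogue of this parametrization. The first step is a Kac–Rice calculation combined with Bézout's bound, in the tradition of [17].

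## V. Bounded abundance ratios limit the size of stable communities

The next bound holds simultaneously for all abundance vectors of bounded ratio, however they depend on $A$.

**Theorem 3.** *Fix $\kappa>1$ and let $0<d\le\sqrt S$. There is a constant $C$, depending only on $\kappa$, such that with high probability every community $U$ stabilized by some $x\in[1,\kappa]^U$ satisfies*

$$|U|\le C\,S^{4/5}D^{1/5}.$$

*If the eigenvalues of $XA_U$ are also real, then $|U|\le C\,S^{2/3}D^{1/3}$.*

The obstruction is the determinant. Stability forces most eigenvalues of $XA_U$ to be much smaller than $\sqrt k$. Since $\det(XA_U)=\det X\det A_U$, the determinant of $A_U$ must then be unusually small, and only the selection of species can achieve this. The proof is in Appendix E.

Applied to the whole pool, Theorem 3 shows that with high probability no vector in $[1,\kappa]^S$ stabilizes $A$ when $S\ge C'd^2$, for a suitable $C'=C'(\kappa)$.

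## VI. Discussion

Suppose that $\sqrt{\log S}\le d\le S^{1/5-\varepsilon}$ and that abundance ratios are bounded. Selecting species improves on May's bound by at most a constant factor (Theorem 1). So does adjusting the abundances of a typical community (Theorem 3). Doing both improves on it by a power of $S$ (Theorem 2).

This does not contradict the calculation of Gibbs et al., which concerns typical communities and typical abundances. It shows that the equivalence between the stability of $A$ and that of $XA$ fails for selected communities, even when $X$ tends to the identity.

The communities of Theorem 2 should not be read as a model of robust coexistence. Stability is an open condition, so it holds on an open set of growth rates. But by Theorem 1(b), when $k\gg D$, any cube of stabilizing abundances near $(1,\dots,1)$ has side $O(e^{-ck})$. Random sampling of abundances will essentially never find these equilibria. Our proof also gives no efficient way to locate them and says nothing about their basins of attraction.

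Several questions remain. For fixed $d$, the growth exponent of the largest stable community is confined only to $[1/3,4/5]$, or to $[1/3,2/3]$ if the spectrum must be real. The construction uses orthogonal invariance, so it does not cover an exactly constant diagonal or non-Gaussian entries. We have also not treated nonzero means or correlated pairs $(A_{ij},A_{ji})$. Correlation shifts $\operatorname{tr}M^2$ by order $k^2$, and we expect its sign to change the answer.

## References

1. R. M. May, Nature **238**, 413 (1972).
2. T. Gibbs, J. Grilli, T. Rogers and S. Allesina, Phys. Rev. E **98**, 022410 (2018); arXiv:1708.08837.
3. L. Stone, Sci. Rep. **8**, 8246 (2018).
4. Y. Ahmadian, F. Fumarola and K. D. Miller, Phys. Rev. E **91**, 012820 (2015).
5. G. Bunin, Phys. Rev. E **95**, 042414 (2017).
6. C. A. Serván, J. A. Capitán, J. Grilli, K. E. Morrison and S. Allesina, Nat. Ecol. Evol. **2**, 1237 (2018).
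7. Y. Fried, D. A. Kessler and N. M. Shnerb, Sci. Rep. **6**, 35648 (2016).
8. M. E. Fisher and A. T. Fuller, Proc. Cambridge Philos. Soc. **54**, 417 (1958).
9. C. S. Ballantine, Proc. Amer. Math. Soc. **25**, 728 (1970).
10. S. Friedland, Linear Algebra Appl. **12**, 127 (1975).
11. A. B. Duthie, Sci. Rep. **10**, 8296 (2020); arXiv:1806.01029.
12. A. N. Montanari, P. Zanin and A. E. Motter, *Disorder-promoted stability*, arXiv:2609.25226.
13. B. Bollobás and P. Erdős, Math. Proc. Cambridge Philos. Soc. **80**, 419 (1976).
14. C. Butucea and Yu. I. Ingster, Bernoulli **19**, 2652 (2013).
15. W. M. Wonham, IEEE Trans. Automat. Control **12**, 660 (1967).
16. T. Leinster, Amer. Math. Monthly **128**, 371 (2021).
17. M. Shub and S. Smale, *Complexity of Bezout's theorem II*, in Computational Algebraic Geometry (Birkhäuser, 1993).
18. K. R. Davidson and S. J. Szarek, in Handbook of the Geometry of Banach Spaces, Vol. I (North-Holland, 2001).
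19. M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).
20. W.-K. Chen, N. Dafnis and G. Paouris, Adv. Math. **280**, 643 (2015); arXiv:1306.2410.
21. A. Edelman, J. Multivariate Anal. **60**, 203 (1997).

## Appendix A: Notation and tools

We write $\gamma$ for the standard Gaussian measure on the space at hand, and $\varphi$ for its density on $\mathbb R^{k\times k}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We abbreviate $B-dI$ to $B-d$. For a set of indices $J$, $B_J$ is a principal submatrix and $v_J$ a subvector. All sets $F$ are Borel.

Unnumbered constants $c,C>0$ may change from line to line. They are absolute in Appendices B and D, and may depend on $\kappa$ in Appendix E. Throughout, $k$ is sufficiently large.

We use the following known results.

**(T1) Gaussian estimates [18].** If $\Gamma$ is a standard Gaussian $h\times j$ matrix with $j\le h$, its least singular value has mean at least $\sqrt h-\sqrt j$, and $\mathbb P(\|\Gamma\|>\sqrt h+\sqrt j+t)\le e^{-t^2/2}$. A 1-Lipschitz function exceeds its mean by $t$ with $\gamma$-probability at most $e^{-t^2/2}$. If $\gamma(F)\ge1/2$, the points at distance more than $t$ from $F$ have measure at most $e^{-t^2/2}$.

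**(T2) Transport inequality [19].** If the law of $Z$ is at most $e^H\gamma$, there is a coupling $Z=\Gamma+E$ with $\Gamma$ standard Gaussian and $\mathbb E\|E\|_F^2\le2H$.

**(T3) Gaussian Hölder inequality [20, Theorem 1(i)].** Let $\xi_1,\dots,\xi_m$ be jointly Gaussian vectors, each with law $\gamma$, whose joint covariance is at most $(1+\theta)I$. Then $\mathbb P(\xi_1,\dots,\xi_m\in F)\le\gamma(F)^{m/(1+\theta)}$.

**(T4) Real Schur decomposition [21].** Write a matrix with real eigenvalues $\lambda_1<\dots<\lambda_k$ as $O(\Lambda+T)O^{\mathsf T}$, with $O$ orthogonal, $\Lambda=\operatorname{diag}(\lambda)$ and $T$ strictly upper triangular. Lebesgue measure on these matrices is the image of

$$a_k\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda\,dT\,dO,\qquad a_k=2^{-k}\prod_{i=1}^ks_i .$$

Here $dO$ is Haar probability measure and $s_i$ is the area of the unit sphere in $\mathbb R^i$, so $s_1=2$.

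**(T5) Eigenvalue density [21].** For each possible number of real eigenvalues, the eigenvalues of a standard Gaussian $k\times k$ matrix have density proportional to

$$\prod_{i<j}|\lambda_i-\lambda_j|\prod_ig(\lambda_i),\qquad g(\lambda)=e^{-\operatorname{Re}(\lambda^2)/2}\operatorname{erfc}\big(\sqrt2\,|\operatorname{Im}\lambda|\big)^{1/2}.$$

The reference measure is $k$-dimensional Lebesgue measure on the real eigenvalues and those in the upper half-plane. Note that $e^{-C-C|\lambda|^2}\le g(\lambda)\le1$.

## Appendix B: A random nilpotent matrix

Define $p:\mathbb R^{k\times k}\to\mathbb R^k$ by $p_j(B)=\operatorname{tr}(B^j)/j$. Its derivative in the direction $E$ has components $\operatorname{tr}(B^{j-1}E)$. Thus $p$ is a submersion on the open set where $I,B,\dots,B^{k-1}$ are linearly independent. Its zero set there is the manifold

$$\mathcal N=\{N:N^k=0,\ N^{k-1}\ne0\}.$$

Let $\omega$ be the measure $\delta(p(N))\,dN$ on $\mathcal N$. Explicitly, for a basis $\mathbf t$ of the tangent space at $N$ and any matrices $E_1,\dots,E_k$,

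$$\operatorname{vol}(\mathbf t,E_1,\dots,E_k)=\omega(\mathbf t)\,\big|\det[\operatorname{tr}(N^{j-1}E_i)]_{i,j}\big|.\tag{B1}$$

The measure $\omega$ is the image of $a_k\,dT\,dO$ under $(O,T)\mapsto OTO^{\mathsf T}$. Indeed, $dp=\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda$. By (T4), the analogous measure on the level set with distinct real spectrum $\Lambda$ is therefore the image of $a_k\,dT\,dO$ under $O(\Lambda+T)O^{\mathsf T}$. Test this identity against a continuous function with compact support in the set where $p$ is a submersion. Both sides are continuous in $\Lambda$, and we let $\Lambda\to0$.

For $N=OTO^{\mathsf T}\in\mathcal N$, let $\ell=Oe_k$. Up to sign, this is the unit vector with $\ell^{\mathsf T}N=0$. Set

$$K(N)=\big|\det[\ell,N\ell,\dots,N^{k-1}\ell]\big|=\prod_{i=1}^{k-1}|T_{i,i+1}|^i .$$

Every vector $v$ equals $q(N)\ell$ for some polynomial $q$, and then $q(0)=\ell\cdot v$. Since $\det q(N)=q(0)^k$,

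$$\big|\det[v,Nv,\dots,N^{k-1}v]\big|=|\ell\cdot v|^kK(N).\tag{B2}$$

We now define the ensemble from three independent ingredients:

- $O$ is a Haar orthogonal matrix.
- $T$ is strictly upper triangular with independent entries. The entry $T_{i,i+1}$ has density proportional to $|t|^ie^{-t^2/2}$, and the entries above the superdiagonal are standard Gaussian.
- $\tau$ is uniform on $[1/2,1]$.

Let $T_\tau$ be $T$ with its last column multiplied by $\tau$, and put $N=N_\tau=OT_\tau O^{\mathsf T}$. The law of $N$ is invariant under orthogonal conjugation, $\ell$ is uniform on the sphere, and $\mathbb E\|N\|_F^2\le\mathbb E\|T\|_F^2=k^2-k$.

By construction, the law of $N_1$ is proportional to $K\varphi\,\omega$. Since $\int|t|^ie^{-t^2/2}dt=2(2\pi)^{(i+1)/2}/s_{i+1}$, the normalizing constant is

$$\int K\varphi\,d\omega=a_k(2\pi)^{-k^2/2+(k-1)(k-2)/4}\prod_{i=1}^{k-1}\frac{2(2\pi)^{(i+1)/2}}{s_{i+1}}=(2\pi)^{-k/2}.$$

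For fixed $\tau$, the density of $T_\tau$ is at most $\tau^{-2(k-1)}\le4^k$ times that of $T$. Hence

$$\operatorname{law}(N)\le4^k(2\pi)^{k/2}K\varphi\,\omega.\tag{B3}$$

**Lemma 1.** *For every nonempty proper subset $J$ of $\{1,\dots,k\}$, every $s>0$ and every $F$,*

$$\mathbb P\big(N_J\in F,\ |\ell_{J^c}|\ge s\big)\le(C/s)^k\gamma(F).$$

*Proof.* Fix a unit vector $v$ supported on $J^c$, and let $P=I-vv^{\mathsf T}$. The matrices with the same projection $PN$ as $N$ are those of the form $N+vu^{\mathsf T}$. Their characteristic polynomials depend affinely on $u$.

At a nilpotent matrix, Newton's identities show that the differentials of the coefficients are $-dp_1,\dots,-dp_k$. The determinant of this affine map therefore has absolute value (B2). It follows that $N\mapsto PN$ is injective on $\{N\in\mathcal N:\ell\cdot v\ne0\}$.

Apply (B1) with $E_i=ve_i^{\mathsf T}$, an orthonormal basis for the kernel of the projection. It shows that $N\mapsto PN$ carries $|\ell\cdot v|^kK\,\omega$ to Lebesgue measure on its image. Moreover, $(2\pi)^{k/2}\varphi(N)$ is at most the standard Gaussian density of $PN$, and $N_J=(PN)_J$. So (B3) gives

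$$\mathbb E\big[|\ell\cdot v|^k\,\mathbf 1\{N_J\in F\}\big]\le4^k\gamma(F).$$

Average over the unit sphere in $\mathbb R^{J^c}$. We have $\mathbb E_v|\ell\cdot v|^k=|\ell_{J^c}|^k\,\mathbb E|\xi_1|^k/\mathbb E|\xi|^k$, where $\xi$ is standard Gaussian in dimension $|J^c|\le k$. The ratio of moments is at least $c^k$, which proves the lemma. ∎

The effect of the abundances on the characteristic polynomial is measured by

$$\Theta(N)=\det\big[(N^{j-1})_{ii}\big]_{i,j=1}^k .$$

The variable $\tau$ was introduced to bound this determinant from below.

**Lemma 2.** *With probability at least $0.99$, $|\Theta(N)|\ge c^kK(N)\prod_i|\ell_i|$.*

*Proof.* Condition on $O$ and $T$. Almost surely all $\ell_i$ are nonzero. For $j\ge1$, the matrix $T_\tau^j$ is $T^j$ with its last column multiplied by $\tau$. Hence

$$(N_\tau^j)_{ii}=(N_0^j)_{ii}+\tau\,\ell_i\,(N_1^j\ell)_i .$$

Thus $\Theta(N_\tau)$ is a polynomial in $\tau$ of degree at most $k-1$. The coefficient of $\tau^{k-1}$ is

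$$\Big(\prod_i\ell_i\Big)\det[v,N_1\ell,\dots,N_1^{k-1}\ell],\qquad v_i=1/\ell_i .$$

The last $k-1$ columns span $\ell^\perp$, and $v\cdot\ell=k$. Writing $z_1,\dots,z_{k-1}$ for the complex roots, we obtain

$$|\Theta(N_\tau)|=k\,K(N_1)\prod_i|\ell_i|\prod_m|\tau-z_m|.$$

Now $\mathbb E\log_+(1/|\tau-z|)\le C$ uniformly in $z\in\mathbb C$. By Markov's inequality, the last product is at least $c^k$ with probability at least $0.99$. Finally, $K(N_1)\ge K(N_\tau)$. ∎

## Appendix C: Small submatrices of invariant ensembles

Lemma 1 loses a factor $C^k$ even when $J$ is small. Orthogonal invariance reduces this loss to $C^{|J|}$.

**Lemma 3.** *Fix $b>0$ and $0<\varepsilon<1$. Let $\mu$ be a measure on $\mathbb R^{h\times h}$ of mass at most one. Suppose that $\mu$ is invariant under orthogonal conjugation and that $\mu\le e^{bh}\gamma$. Then, for every index set $J$ of size $j\ge1$ and every $F$,*

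$$\mu\{B:B_J\in F\}\le q_j+C^j\gamma(F)^{1-\varepsilon},\qquad q_j=\Big(\frac{j}{eh}\Big)^{2j},$$

*where $C$ depends only on $b$ and $\varepsilon$.*

*Proof.* Call the left side $\alpha$. We may assume $\alpha>q_j$. Put $\theta=\varepsilon/2$, and let $\delta\le1/4$ be a small constant, chosen below in terms of $\varepsilon$. If $j>\delta h$, then

$$\alpha\le\alpha^{1-\varepsilon}\le e^{bj/\delta}\gamma(F)^{1-\varepsilon},$$

as required. We therefore suppose that $j\le\delta h$.

A *frame* is an $h\times j$ matrix $V$ with orthonormal columns. Let $\alpha(B)$ be the probability that a uniform frame satisfies $V^{\mathsf T}BV\in F$. By invariance, $\int\alpha(B)\,d\mu=\alpha$. The set $\Omega=\{B:\alpha(B)\ge\alpha/2\}$ thus has $\mu(\Omega)\ge\alpha/2$, and so

$$\gamma(\Omega)\ge e^{-bh}\alpha/2 .$$

*Two successful frames are nearly orthogonal.* Fix $B\in\Omega$. Let $V_1,V_2,\dots$ be independent uniform frames, each conditioned on $V_a^{\mathsf T}BV_a\in F$. We claim that

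$$\mathbb E\|V_1^{\mathsf T}V_2\|^2\le C_1\,j/h\tag{C1}$$

for an absolute constant $C_1$.

Let $R_1,R_2$ be copies of $(\Gamma^{\mathsf T}\Gamma)^{1/2}$, with $\Gamma$ standard Gaussian of size $h\times j$, independent of each other and of the frames. Without the conditioning, $Z_a=V_aR_a$ would be standard Gaussian. Its law is therefore at most $e^H\gamma$, where

$$H=\log(2/\alpha)\le3j\log(eh/j)\le C\sqrt{jh}.$$

Use (T2) to write $Z_a=\Gamma_a+E_a$, independently for $a=1,2$. Then

$$Z_1^{\mathsf T}Z_2=\Gamma_1^{\mathsf T}Z_2+E_1^{\mathsf T}\Gamma_2+E_1^{\mathsf T}E_2 .$$

For a fixed $h\times j$ matrix $Q$, (T1) gives $\mathbb E\|\Gamma^{\mathsf T}Q\|^2\le Cj\|Q\|^2$. Also $\mathbb E\|Z_2\|^2=\mathbb E\|R_2\|^2\le Ch$. Consequently,

$$\mathbb E\|Z_1^{\mathsf T}Z_2\|^2\le C(jh+jH+H^2)\le Cjh .$$

By invariance and (T1), $\mathbb ER_a=\zeta I$ with $\zeta\ge\sqrt h/2$. Thus $\mathbb E[Z_1^{\mathsf T}Z_2\mid V_1,V_2]=\zeta^2V_1^{\mathsf T}V_2$, and Jensen's inequality gives (C1).

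*Many successful frames are nearly orthogonal.* Let $m=\lfloor\theta h/(8C_1j)\rfloor$, and choose $\delta$ so small that $m\ge1/\theta$. Call a family of frames *separated* if $\sum_{a'\ne a}\|V_a^{\mathsf T}V_{a'}\|^2\le\theta$ for each member $a$.

Among $V_1,\dots,V_{2m}$, each such sum has mean at most $\theta/4$. It therefore exceeds $\theta$ with probability at most $1/4$. With probability at least $1/2$, at most $m$ of the sums exceed $\theta$, and some $m$ of the frames are separated. By symmetry, $V_1,\dots,V_m$ are separated with probability at least $4^{-m}/2$.

*Comparison with the Gaussian measure.* Now take a standard Gaussian $B$ and $m$ independent, unconditioned uniform frames. We have shown that

$$\mathbb P\big(\text{the frames are separated and all }V_a^{\mathsf T}BV_a\in F\big)\ge\tfrac12\,4^{-m}e^{-bh}(\alpha/2)^{m+1}.$$

Given the frames, the matrices $V_a^{\mathsf T}BV_a$ are jointly Gaussian and each is standard. Their cross-covariances are $(V_a^{\mathsf T}V_{a'})^{\otimes2}$, of norm $\|V_a^{\mathsf T}V_{a'}\|^2$. For separated frames, the joint covariance is thus at most $(1+\theta)I$. By (T3), the probability above is at most $\gamma(F)^{m/(1+\theta)}$.

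Take $m$-th roots, and use $1/m\le\theta$ and $h/m\le Cj$. This gives

$$(\alpha/2)^{1+\theta}\le C^j\gamma(F)^{1/(1+\theta)}.$$

The lemma follows because $(1+\theta)^{-2}\ge1-\varepsilon$. ∎

## Appendix D: Finding the community in the pool

Assume $1/k\le d\le\sqrt k$. Let $N$ be as in Appendix B. Let $\eta_1,\dots,\eta_k$ be uniform on $[-k^{-1/2},k^{-1/2}]$, independent of each other and of $N$. Put $y_i=1+\eta_i$ and $Y=\operatorname{diag}(y)$, and define $B$ by (5).

Let $\mathcal S$ be the closed set of matrices $B'$ for which some $x$ with $|x_i-1|\le2/\sqrt k$ makes $X(B'-d)+d$ nilpotent. Taking $x_i=1/y_i$ shows that $B\in\mathcal S$.

Since $\mathbb E\log_+\big(1/(\sqrt k\,|\ell_i|)\big)\le C$, there is a constant $c_0\in(0,1)$ such that

$$\mathcal E_0=\Big\{\prod_i|\ell_i|\ge(c_0/\sqrt k)^k\Big\}$$

has probability at least $0.99$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds, the bound of Lemma 2 holds, $\|N\|_F\le10k$, and

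$$\big\langle N,(Y-I)(N-d)\big\rangle_F-k\sum_i\eta_i\le0.\tag{D1}$$

The left side of (D1) is linear in the symmetric vector $\eta$, so (D1) has probability at least $1/2$. Hence $\mathbb P(\mathcal E)\ge0.47$.

Set $h=\lceil k/2\rceil$, $\beta=4\log(1/c_0)$ and $w_0=\beta k/\log k$. Let $q_j$ be as in Lemma 3.

**Lemma 4.** *There is an absolute constant $C_2$ such that, for every index set $J$ of size $j\ge1$ and every $F$,*

$$\mathbb P(B_J\in F,\ \mathcal E)\le\begin{cases}q_j+C^j\gamma(F)^{0.9}&\text{if }j\le h,\\[2pt] C^kk^{k/2}\gamma(F)^{0.95}&\text{if }j\le k-w_0,\\[2pt] (C_2k^2/d)^k\gamma(F)&\text{for all }j.\end{cases}$$

*Proof of the third bound.* It suffices to take $j=k$. The differential of $(N,y)\mapsto B$ is

$$(\dot N,\dot y)\mapsto Y\Big(\dot N+\sum_i\frac{\dot y_i}{y_i}E_i\Big),\qquad E_i=e_ie_i^{\mathsf T}(N-d).$$

Here $\operatorname{tr}(N^{j-1}E_i)=\big((N-d)N^{j-1}\big)_{ii}$. Multiplication by $N-d$ on the span of $I,N,\dots,N^{k-1}$ has determinant $(-d)^k$, so

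$$\det[\operatorname{tr}(N^{j-1}E_i)]=(-d)^k\Theta(N).\tag{D2}$$

Left multiplication by $Y$ has determinant $(\det Y)^k$. By (B1), the Jacobian of our map with respect to $d\omega\,dy$ is therefore $d^k|\Theta(N)|(\det Y)^{k-1}$.

A preimage of $B$ is determined by $x=(1/y_i)$, which solves $p(X(B-d)+d)=0$. These are $k$ polynomial equations of degrees at most $1,2,\dots,k$. By (D2), a solution with $\Theta(N)\ne0$ is nondegenerate. Bézout's theorem thus allows at most $k!$ preimages in $\mathcal E$.

On $\mathcal E$ we have $K(N)/|\Theta(N)|\le(C\sqrt k)^k$. Also $B=N+(Y-I)(N-d)$ and $\|N-d\|_F\le11k$. Together with (D1), this gives

$$\log\frac{\varphi(N)}{\varphi(B)(\det Y)^k}\le\frac{\|N-d\|_F^2}{2k}+k\sum_i\eta_i^2\le Ck .$$

By (B3) and the area formula, the Lebesgue density of $B$ on the event $\mathcal E$ is at most

$$\sum_{\text{preimages in }\mathcal E}\Big(\frac{\sqrt k}2\Big)^k\frac{4^k(2\pi)^{k/2}K(N)\varphi(N)}{d^k|\Theta(N)|(\det Y)^{k-1}}\le k!\Big(\frac{Ck}{d}\Big)^k\varphi(B).$$

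This proves the third bound.

*Proof of the first two bounds.* Let $W$ be a set of $w$ indices, with $0<w<k$. The arithmetic–geometric mean inequality gives

$$\prod_i\ell_i^2\le\Big(\frac{|\ell_W|^2}{w}\Big)^w(k-w)^{-(k-w)}\le\Big(\frac{ek|\ell_W|^2}{w}\Big)^wk^{-k}.$$

So on $\mathcal E_0$ we have $|\ell_W|^2\ge\frac{w}{ek}c_0^{2k/w}$. In particular, $|\ell_W|\ge c$ when $w\ge k/3$, and $|\ell_W|\ge k^{-1/2}$ when $w\ge w_0$.

For $j\le k-w_0$, Lemma 1 now yields

$$\mathbb P(N_J\in F,\ \mathcal E_0)\le C^kk^{k/2}\gamma(F).\tag{D3}$$

For $j\le h$, choose $J'\supseteq J$ of size $h$, with complement $W$. Let $\mu$ be the law of $N_{J'}$ restricted to the event $|\ell_W|\ge c$. Rotations of $\mathbb R^{J'}$ preserve this event, so $\mu$ is invariant. Lemma 1 gives $\mu\le C^k\gamma$. By Lemma 3,

$$\mathbb P(N_J\in F,\ \mathcal E_0)\le q_j+C^j\gamma(F)^{0.95}.\tag{D4}$$

It remains to pass from $N_J$ to $B_J$. Condition on $y$, which is independent of $N$ and $\mathcal E_0$. Then $B_J=\Psi(N_J)$, where $\Psi(Q)=d+Y_J(Q-d)$.

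The image of $\gamma$ under $\Psi$ has independent Gaussian entries with variances $1+O(k^{-1/2})$. Their means vanish off the diagonal and are bounded by $1$ on it. The likelihood ratio of one entry has $L^{20}(\gamma)$ norm $e^{O(1/k)}$ off the diagonal and $O(1)$ on it. Hölder's inequality gives

$$\gamma(\Psi^{-1}F)\le e^{Cj^2/k+Cj}\gamma(F)^{0.95}\le C^j\gamma(F)^{0.95}.$$

Apply (D3) and (D4) to $\Psi^{-1}F$, and use $0.95^2\ge0.9$. ∎

**Proof of Theorem 2.** Let $\nu_0$ be the law of $B$ restricted to $\mathcal E$. Let $f^0_J$ be the density, with respect to $\gamma$, of its marginal on the entries in $J\times J$. Define

$$L_j=\begin{cases}k^{j/4}&\text{if }1\le j\le h,\\ k^{0.6k}&\text{if }h<j\le k-w_0,\\ (C_2k^2/d)^k&\text{if }k-w_0<j\le k.\end{cases}$$

For $|J|=j$, put $F_J=\{f^0_J>L_j\}$ and $\alpha_J=\nu_0\{B_J\in F_J\}$. Then $\gamma(F_J)\le\alpha_J/L_j$. We claim that $\sum_{J\ne\emptyset}\alpha_J\to0$.

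In the first range, Lemma 4 shows that either $\alpha_J\le2q_j$ or $\alpha_J\le2C^j(\alpha_J/L_j)^{0.9}$. Hence

$$\alpha_J\le2q_j+(Ck^{-9/4})^j .$$

We have $\binom kjq_j\le(2j/(eh))^j\le(2/e)^j$, so $\sum_{j\le h}\binom kjq_j\to0$ by dominated convergence. The second term contributes at most $(1+Ck^{-9/4})^k-1$, which also tends to zero.

In the second range, $\alpha_J\le C^kk^{0.5k-0.57k}$, and there are at most $2^k$ sets. In the third range, $\alpha_J=0$. This proves the claim.

Remove from $\nu_0$ all matrices with $B_J\in F_J$ for some nonempty $J$. The remaining mass is at least $1/4$. After normalization we obtain a probability density $f$ with respect to $\gamma$. It vanishes outside $\mathcal S$, and its marginals satisfy

$$f_J\le4L_{|J|}\qquad\text{for all }J\ne\emptyset .$$

Let $n=\lceil C_3k^2/d\rceil$, where $C_3=\max(1,4e^{4\beta}C_2)$, and set $C_0=2C_3$. Then $kn\le S$ and $k^{3/2}\le n\le k^4$. Choose $k$ disjoint groups of $n$ species. A *transversal* $U$ contains one species from each group, listed in the order of the groups. Put

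$$Z=n^{-k}\sum_Uf(G_U),$$

where the sum is over transversals. Then $\mathbb EZ=1$.

If two transversals agree exactly in the groups indexed by $J$, their matrices share exactly the entries in $J\times J$. Therefore $\mathbb Ef(G_U)f(G_{U'})=\int f_J^2\,d\gamma$. This equals $1$ for $J=\emptyset$ and is at most $4L_{|J|}$ otherwise. The proportion of pairs that agree on $J$ is $n^{-|J|}$, so

$$\operatorname{Var}Z\le4\sum_{j=1}^k\binom kjn^{-j}L_j .$$

Using $n^{w_0}\le e^{4\beta k}$ for the last range, the three ranges of the sum contribute at most

$$(1+k^{-5/4})^k-1,\qquad2^kk^{0.6k-0.75k},\qquad\big(2e^{4\beta}C_2/C_3\big)^k .$$

Each tends to zero. By Chebyshev's inequality, $Z>0$ with high probability. Some transversal then has $G_U\in\mathcal S$, which is the assertion of Theorem 2. ∎

## Appendix E: Bounds on the size of stable communities

**Lemma 5.** *Let $G$ be a standard Gaussian $k\times k$ matrix, with $d^2\le k$ and $2\sqrt k\le t\le k$. With probability at least $1-2^{k+2}e^{-t^2/2}$, every $x\in[1,\kappa]^k$ for which $M=X(G-d)$ is stable satisfies*

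$$|\operatorname{tr}M|\le C\sqrt k\,(d\sqrt k+t),\qquad\sum_i|\lambda_i(M)|^2\le Ck\,(d\sqrt k+t).$$

*Proof.* By (T1), outside an event of probability $2e^{-t^2/2}$ we have $\sum_i|G_{ii}|\le k+t\sqrt k$ and a decomposition $G=G'+G''$ with $\|G'\|\le4\sqrt k$ and $\|G''\|_F\le t$. The bound on the trace follows.

The function $\sum_{i\ne j}x_ix_jG_{ij}G_{ji}$ is affine in each $x_i$. Its minimum over the cube is therefore attained at one of the $2^k$ vertices. At each vertex it is a sum of $\binom k2$ independent centered subexponential variables. By Bernstein's inequality, outside an event of probability $2^ke^{-t^2/2}$,

$$\operatorname{tr}M^2\ge\sum_{i\ne j}x_ix_jG_{ij}G_{ji}\ge-Ckt\qquad\text{for all }x\in[1,\kappa]^k .$$

Suppose that $M$ is stable. In a unitary Schur basis, the decomposition $M=X(G'-d)+XG''$ gives $\lambda_i=u_i+v_i$, with $|u_i|\le5\kappa\sqrt k$ and $\sum|v_i|^2\le\kappa^2t^2$. Put $R=\sum(\operatorname{Re}\lambda_i)^2$. Stability implies $\sum|\operatorname{Re}\lambda_i|=|\operatorname{tr}M|$, so

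$$R\le5\kappa\sqrt k\,|\operatorname{tr}M|+\kappa t\sqrt R .$$

Thus $R\le10\kappa\sqrt k\,|\operatorname{tr}M|+\kappa^2t^2$. The identity $\sum|\lambda_i|^2=2R-\operatorname{tr}M^2$ completes the proof. ∎

**Proof of Theorem 1.** We first show that, for each fixed $x\in[1,\kappa]^k$,

$$\mathbb P\big(X(G-d)\text{ is stable}\big)\le e^{-ck^2}\qquad\text{if }k\ge C(1+d^2).\tag{E1}$$

For $0<u\le1$, consider the eigenvalue configurations with $\sum|\lambda_i|^2\le uk^2$, and dilate them by $u^{-1/2}$. In (T5), the product of the Vandermonde factor and Lebesgue measure is multiplied by $u^{-k(k+1)/4}$. The product of the weights $g$ is multiplied by at least $e^{-Ck^2}$. The dilated set has probability at most one, so

$$\mathbb P\Big(\sum|\lambda_i(G)|^2\le uk^2\Big)\le(Cu^{1/4})^{k^2}.\tag{E2}$$

The density of $M=X(G-d)$ is at most

$$(2\pi)^{-k^2/2}\exp\Big(-\frac{\|M\|_F^2}{4\kappa^2}+\frac{d^2k}{2}\Big).$$

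For $d^2\le k$, this is at most $C^{k^2}$ times the density of $\sqrt2\,\kappa G$.

Apply Lemma 5 with $t=\varepsilon k$, where $\varepsilon$ is a small constant and $k\ge4\varepsilon^{-2}(1+d^2)$. Outside the exceptional event, stability implies $\sum|\lambda_i(M)|^2\le C\varepsilon k^2$. By (E2), the probability of stability is at most

$$2^{k+2}e^{-\varepsilon^2k^2/2}+(C\varepsilon^{1/4})^{k^2}.$$

Choosing $\varepsilon$ small proves (E1).

There are at most $S^k$ communities of size $k$. Summing (E1) over all communities with $k\ge CD$ gives the upper bound in (a). For (b), Fubini's theorem shows that the expected stabilizing fraction of the cube is at most $e^{-ck^2}$. That fraction exceeds $e^{-ck^2/2}$ with probability at most $e^{-ck^2/2}$, and the same union bound applies.

For the lower bound in (a), it suffices to find $U$ such that $A_U+A_U^{\mathsf T}$ is negative definite. Then $z^{\mathsf T}X^{-1}z$ is a strict Lyapunov function for $XA_U$, whatever the abundances.

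If $d^2\ge\log S$, take the first $k=\lfloor d^2/16\rfloor$ species. With high probability, $\|G_U\|\le3\sqrt k<d$.

Otherwise, take the first $k=\lfloor(\log S)/36\rfloor$ species with $G_{ii}\le-\sqrt{\log S}$. With high probability there are $S^{1/2-o(1)}$ such species. The off-diagonal entries are independent of this choice, so with high probability the off-diagonal part of $G_U$ has norm at most $4\sqrt k<\sqrt{\log S}$. In both cases $k\ge cD$. ∎

**Proof of Theorem 3.** Since $D\le2S$, both claimed bounds exceed $9D$ when $C$ is large. We therefore consider only sizes $k\ge9D$.

Apply Lemma 5 to every such community, with $t=3\sqrt{k\log S}$. The total failure probability is at most $\sum_kS^k2^{k+2}S^{-9k/2}$, which tends to zero. Outside this event, suppose that $x\in[1,\kappa]^U$ stabilizes $U$. Since $\det X\ge1$, the arithmetic–geometric mean inequality gives

$$|\det A_U|\le|\det(XA_U)|\le\Big(\frac1k\sum|\lambda_i|^2\Big)^{k/2}\le C^k(kD)^{k/4}.\tag{E3}$$

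If the eigenvalues are real, it also gives

$$|\det A_U|\le\big(|\operatorname{tr}(XA_U)|/k\big)^k\le C^kD^{k/2}.\tag{E4}$$

For a fixed $U$, write $|\det A_U|=\chi_k\chi_{k-1}\cdots\chi_1$ as the product of the distances from each row to the span of the preceding rows. Given those rows, $\chi_m$ is the length of a shifted standard Gaussian vector in $\mathbb R^m$. A shift cannot increase the Gaussian measure of a centered ball. Conditionally, we therefore have $\mathbb P(\chi_1\le s)\le s$ and $\mathbb E\chi_m^{-1}\le C/\sqrt m$ for $m\ge2$. It follows that

$$\mathbb P(|\det A_U|\le u)\le u\,C^kk^{-k/2}.$$

The expected numbers of communities of size $k$ that satisfy the determinant bounds (E3) and (E4) are thus at most

$$\Big(C\,\frac Sk\Big(\frac Dk\Big)^{1/4}\Big)^k\qquad\text{and}\qquad\Big(C\,\frac Sk\Big(\frac Dk\Big)^{1/2}\Big)^k .$$

For a large constant $C'$, the first is at most $2^{-k}$ when $k^5\ge C'S^4D$. The second is at most $2^{-k}$ when $k^3\ge C'S^2D$. Summing over these values of $k$ proves the theorem. ∎
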